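\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hU}{\hat U}
\newcommand{\bc}{\bar c}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}

\title{Submodular Maximization under a Knapsack and a\\ Matroid Constraint in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $(1-1/e-\eps)$-approximation algorithm for monotone submodular maximization under a knapsack constraint together with a matroid constraint. For every fixed $\eps>0$ it runs in $O(n\log^3 n)$ time, where $n$ is the number of elements. The ratio is optimal up to $\eps$. On general instances it was previously attained only by a randomized algorithm with running time $n^{\poly(1/\eps)}$, and the best ratio known in nearly linear time was $4/15-\eps$. For a knapsack and any fixed number $k$ of matroids, the same method gives the ratio $\frac1{k+1}-\eps$ in $O(n\log^3 n)$ time.

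Both algorithms are local searches that respect the budget exactly. They replace the usual enumeration of the expensive elements of an optimal solution by a search tree whose size does not depend on $n$.
\end{abstract}

\section{Introduction}

Let $U$ be a set of $n$ elements. A function $f:2^U\to\mathbb R$ is \emph{submodular} if the marginal value $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ can only decrease as $S$ grows. It is \emph{monotone} if all marginal values are non-negative. Coverage functions and matroid rank functions are the basic examples, and others arise in influence maximization~\cite{KKT03} and summarization~\cite{LB11}. A solution in such applications often has to satisfy a structural requirement, modeled by a matroid, and to fit within a budget at the same time.

We are given a non-negative monotone submodular function $f$, a matroid $\cM=(U,\cF)$, a cost $c_u\ge0$ for each element $u$, and a budget $B\ge 0$. With $c(S)=\sum_{u\in S}c_u$, our main problem is
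\begin{equation}\label{eq:one}
\max\{f(S):\ S\in\cF,\ c(S)\le B\}.
\end{equation}
We also study the version with $k$ matroids $\cM_d=(U,\cF_d)$, $d=1,\dots,k$:
\begin{equation}\label{eq:many}
\max\{f(S):\ S\in\cF_1\cap\dots\cap\cF_k,\ c(S)\le B\}.
\end{equation}
The function is accessed through a value oracle, and the matroids through independence oracles. As usual, an oracle call (whatever the size of its argument), an arithmetic operation and a comparison each take one unit of time. In this section $r$ is the largest cardinality of a feasible set, and $\tilde O$ suppresses logarithmic factors and the dependence on $\eps$ and $k$.

Each constraint is well understood on its own. Under a cardinality constraint the greedy algorithm achieves $1-1/e$~\cite{NWF78}, and no better constant can be achieved with polynomially many queries~\cite{NW78}. The same ratio was obtained for a knapsack by Sviridenko~\cite{S04} and for a matroid by C\u{a}linescu et al.~\cite{CCPV11}. Following Badanidiyuru and Vondr\'ak~\cite{BV14}, much work has gone into reaching $1-1/e-\eps$ quickly. For a knapsack, Ene and Nguyen~\cite{EN19} gave a randomized algorithm with nearly linear running time. For a matroid, Buchbinder and Feldman~\cite{BF24}, building on Filmus and Ward~\cite{FW14}, gave a deterministic algorithm with $\tilde O(nr)$ queries, and Terao~\cite{T26} recently made the number of queries nearly linear.

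For the two constraints together, a wide gap has remained. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10} achieve $1-1/e-\eps$ for Problem~\eqref{eq:one} by randomized rounding, after enumerating all sets of $\poly(1/\eps)$ elements. To avoid this enumeration, Sarpatwar, Schieber and Shachnai~\cite{SSS19} introduced a greedy local search. It has ratio $(1-e^{-2})/2$ and running time $\tilde O(n^6)$, and it extends to Problem~\eqref{eq:many} with ratio $(1-e^{-(k+1)})/(k+1)$. Badanidiyuru et al.~\cite{BKKV20} improved these ratios to $\frac12-\eps$ and $\frac1{k+1}-\eps$, in time $\tilde O(n^3r^2)$. In nearly linear time, the best ratio we know of is $\frac{1}{k+11/4}-\eps$, due to Li et al.~\cite{LFKK22}, whose result covers more general constraints. Very recently, Inamdar~\cite{I26} described a deterministic $(1-1/e-\eps)$-approximation for Problem~\eqref{eq:many}, whose running time is exponential in $r$.

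\paragraph{Our Contribution.}
We show that the optimal ratio for Problem~\eqref{eq:one} can be approached in nearly linear time, without randomness. Our algorithm has ratio $1-1/e-\eps$ and runs in time $2^{\poly(1/\eps)}\,n\log^3n$ (Theorems~\ref{thm:ratio} and~\ref{thm:time}; see Table~\ref{tab:one}). To our knowledge, no constant ratio above $1/2$ was known in nearly linear deterministic time even for a knapsack alone. The loss of $\eps$ cannot be avoided, since a deterministic algorithm with ratio exactly $1-1/e$ needs $\Omega(n^{4/3})$ queries already under a cardinality constraint~\cite{JCZYC26}.

For Problem~\eqref{eq:many} we obtain the ratio $\frac1{k+1}-\eps$ in time $2^{\poly(k/\eps)}\,n\log^3n$ (Theorems~\ref{thm:kratio} and~\ref{thm:ktime}; see Table~\ref{tab:many}). Here the gain over~\cite{BKKV20} is in the running time only. For large $k$, slower algorithms achieve better ratios, by combining~\cite{ST26} with the reduction in~\cite{GNR16}. In both of our bounds the polynomial in the exponent has high degree, so we do not claim that the algorithms are practical.

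\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Ratio}&\textbf{Running time}&\textbf{Deterministic}&\textbf{Reference}\\\hline
$1-1/e-\eps$&$n^{\poly(1/\eps)}$&no&\cite{CVZ10}\\
$1/2-\eps$&$\tilde O(n^3r^2)$&yes&\cite{BKKV20}\\
$(1-e^{-2})/2\approx0.432$&$\tilde O(n^6)$&yes&\cite{SSS19}\\
$4/15-\eps\approx0.267$&$\tilde O(n)$&yes&\cite{LFKK22}\\\hline
$1-1/e-\eps\approx\mathbf{0.632}$&$\tilde O(n)$&yes&\textbf{This paper}\\\hline
\end{tabular}
\caption{Polynomial-time algorithms for a knapsack and one matroid.}\label{tab:one}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\textbf{Ratio}&\textbf{Running time}&\textbf{Reference}\\\hline
$1/(k+1)-\eps$&$\tilde O(n^3r^2)$&\cite{BKKV20}\\
$(1-e^{-(k+1)})/(k+1)$&$\tilde O(n^{k+5})$&\cite{SSS19}\\
$1/(k+11/4)-\eps$&$\tilde O(n)$&\cite{LFKK22}\\\hline
$1/(k+1)-\eps$&$\tilde O(n)$&\textbf{This paper}\\\hline
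\end{tabular}
\caption{Algorithms for a knapsack and $k$ matroids, with $k$ fixed.}\label{tab:many}
\end{table}

Every move of our local search gains a constant fraction of the optimum. There are therefore only constantly many moves, and we can afford to branch at each of them. Cheap elements are exchanged in bulk, under a convex penalty on their total cost. Each expensive element of the optimum is represented by a \emph{slot}, which holds an element that costs no more. The main difficulty is that the matroid may prevent the optimal element from entering its own slot. When this happens, we learn a smaller flat of constant rank that contains the element, and restart. A second difficulty is that the part of the budget left for the cheap elements is unknown, and may be on any of about $n$ scales. We keep a lower bound on it, and raise the bound by a binary search inside each bulk move.

Several ingredients come from earlier work. The potential function is that of~\cite{BF24}, and the swap rule in our bulk moves is adapted from streaming algorithms~\cite{CK15,CGQ15}. Without the budget, a nearly linear local search with ratio $1-1/e-\eps$ is already given in~\cite{T26}. Placing the budget inside the potential follows~\cite{BKKV20}. Taking the cheapest element that achieves a required gain follows~\cite{EN19}. Our procedure for filling a slot is a representative-set construction in the spirit of~\cite{HW23,DKS23}. Its closest relative is in~\cite{I26}, where mixtures of chosen and optimal elements are likewise kept independent. What is new is the refinement of flats and the search for the budget, which let these tools work together on solutions of unbounded cardinality.

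\section{A Single Matroid Constraint}\label{sec:one}

This section treats Problem~\eqref{eq:one}. We write $[t]=\{1,\dots,t\}$ and $f(R\mid S)=f(R\cup S)-f(S)$, and use $S+u$ and $S-u$ for adding and removing an element. For a function $w$ on elements, $w(S)$ is its sum over $S$. The \emph{span} of $R$, denoted $\spn(R)$, consists of the elements whose addition does not increase the rank of $R$. A \emph{flat} is a set equal to its span. Flats are closed under intersection, and a flat properly contained in another has smaller rank. A \emph{list} of elements is independent if its entries are distinct and form an independent set.

We use two standard properties of a submodular function $g$.
\begin{itemize}
\item[(F1)] Order a set $S$, and let $\sigma(u)$ be the marginal value of $u$ with respect to its predecessors. Then $\sigma(R)\le g(R)-g(\emptyset)$ for all $R\subseteq S$, with equality for $R=S$.
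\item[(F2)] If $D_1,\dots,D_t$ are disjoint subsets of $X$ with union $D$, then $\sum_s g(D_s\mid X\setminus D_s)\le g(D\mid X\setminus D)$.
\end{itemize}

Fix $\eps\in(0,1)$ and set
\begin{equation}\label{eq:par}
m=\lceil12/\eps\rceil,\quad \delta=1/m,\quad P=4m^3,\quad q=m^5,\quad L=m^6,\quad \eta=m^{-7},\quad K=2m^8 .
\end{equation}

\subsection{The Algorithm}\label{sec:alg}

\paragraph{Normalization.}
Let $S^*$ be an optimal solution. Delete every element that is infeasible by itself, and subtract $f(\emptyset)$ from $f$. An approximation ratio for the new instance also holds for the original one. If $f$ now vanishes, return $\emptyset$. Otherwise $f_{\max}\le f(S^*)\le nf_{\max}$, where $f_{\max}=\max_uf(\{u\})$.

For every $V=f_{\max}(1+\delta)^t\le nf_{\max}$, $t=0,1,\dots$, we run the search described below on the monotone submodular function $\min\{f/V,1\}$. We output the best feasible set recorded in any run. From now on $f$ denotes the truncated function, so $f(\emptyset)=0$ and $f\le1$. The \emph{correct} $V$ is the largest one that does not exceed the optimum. It is within a factor $1+\delta$ of the optimum, and it gives $f(S^*)=1$.

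\paragraph{Colors and the potential.}
The search works on $\hU=U\times[m]$. The pair $(u,i)$ is the \emph{copy of $u$ of color $i$}, and its cost is $c_u$. We extend $\cM$ to $\hU$ by making the copies of each element parallel. Thus a subset of $\hU$ is independent if the list of its underlying elements is. A flat contains all copies of an element or none. When only independence matters, we identify $u$ with $(u,1)$.

For $X\subseteq\hU$, let $X^i\subseteq\hU$ be the set of members of $X$ of color $i$. For $J\subseteq[m]$, let $X_J\subseteq U$ be the set of elements that have a copy in $X$ with color in $J$. Following~\cite{BF24}, define
\[
g(X)=\sum_{s=1}^m\frac{\mu_s}{\binom{m-1}{s-1}}\sum_{J\subseteq[m],\,|J|=s}f(X_J),
\qquad\text{where}\quad \mu_s=\frac1{m+1}\Big(\frac m{m+1}\Big)^{m-s}.
\]
Each map $X\mapsto f(X_J)$ is monotone and submodular, and hence so is $g$. Also $g(\emptyset)=0$. Let
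\[
\alpha=\sum_{s=1}^m\mu_s=1-\Big(\frac m{m+1}\Big)^m\ge1-\frac{1+\delta}e\ge 1-\frac1e-\delta .
\]
For all $X\subseteq\hU$, $T\subseteq U$ and $a\in[m]$ we have
\begin{equation}\label{eq:gbound}
g(X)\le\sum_s\mu_s\frac ms\le m,\qquad g(T\times\{a\})=\alpha f(T)\le1 .
\end{equation}

\paragraph{States.}
The candidate budgets for the cheap elements form the set
\[
\Gamma=\{0\}\cup\{q\,c_u(1+\delta/2)^t:\ u\in U,\ t\in\mathbb Z_{\ge0},\ (1+\delta/2)^t\le n\}.
\]
An element is \emph{$b$-small} if its cost is at most $b/q$. For a set $R$ of $b$-small elements we write $\bc(R)=c(R)/b$, with the convention $0/0=0$. The value of $b$ will be clear from the context.

The search maintains a list $Y=(y_1,\dots,y_h)$ of elements of $\hU$, one for each slot, a set $Z\subseteq\hU$, and a budget $b\in\Gamma$. We always write $X=Y\cup Z$. The quantity to be increased is
\[
\Phi(Y,Z,b)=g(X)-p(\bc(Z)),\qquad\text{where}\quad p(z)=P\cdot\big(\max\{0,\,z-1+\delta/2\}\big)^2 .
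\]
We call $(Y,Z,b)$ a \emph{state} if the list formed by $Y$ and $Z$ is independent, all elements of $Z$ are $b$-small, and $\Phi(Y,Z,b)\ge0$. Since $p(z)>m$ for $z>1$, it follows from~\eqref{eq:gbound} that
\begin{equation}\label{eq:load}
c(Z)\le b\quad\text{in every state.}
\end{equation}
Increasing $b$ turns a state into a state and does not decrease $\Phi$.

\paragraph{Exchanging small elements.}
Procedure \textsc{Pass} (Algorithm~\ref{alg:pass}) keeps everything except $Z^i$ fixed and scans the small elements once. It maintains a replacement $W$ for $Z^i$, and the set $A$ of all elements it has ever inserted. Each change of $W$ is a \emph{step}. After each step the procedure tests whether
\[
\Phi\big(Y,(Z\setminus Z^i)\cup W,b\big)\ge\Phi(Y,Z,b)+\eta .
\]
If so, it stops at once, \emph{succeeds}, and returns $(Z\setminus Z^i)\cup W$.

\begin{algorithm}[ht]
\caption{\textsc{Pass}$(Y,Z,b,i)$}\label{alg:pass}
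\begin{algorithmic}[1]
\State $N=X\setminus Z^i$, \ $W=Z^i$, \ $A=\emptyset$, \ $\lambda=p'(\bc(Z))$
\For{$u\in Z^i$, in any order}
 \State $v(u)=g(u\mid N\cup\{\text{predecessors of $u$ in }Z^i\})$, \ $w(u)=v(u)-(\lambda-2\delta)\bc(u)$
\EndFor
\For{$u\in Z^i$ with $w(u)<0$}
 \State remove $u$ from $W$ \Comment{a step}\label{ln:neg}
\EndFor
\For{each $b$-small $x\in\hU\setminus X$ with $x\notin\spn(N)$}
 \State $v(x)=g(x\mid X\cup A)$, \ $w(x)=v(x)-(\lambda+2\delta)\bc(x)$, \ $D=\emptyset$
 \If{$(N\cup W)+x$ is dependent}
  \State $D=\{y\}$, where $y$ minimizes $w$ among the elements of $W$ on the circuit of $(N\cup W)+x$
 \EndIf
 \State $\tau(x)=w(D)$
 \If{$w(x)-\tau(x)>\delta\,v(x)$}
  \State $W=(W\setminus D)+x$, \ $A=A+x$ \Comment{a step}\label{ln:swap}
 \EndIf
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

A \emph{bulk move} from a state $(Y,Z,b)$ works as follows. Let $b=b_1<\dots<b_\gamma$ be the members of $\Gamma$ that are at least $b$. Call an index $s\in[\gamma]$ \emph{successful} if \textsc{Pass}$(Y,Z,b_s,i)$ succeeds for some color $i$. Declare $0$ unsuccessful and $\gamma+1$ successful. By bisection, find a successful index $s$ such that $s-1$ is unsuccessful. (Bisection keeps an unsuccessful left end and a successful right end, so no monotonicity is needed.) If $s\le\gamma$, set $b=b_s$ and replace $Z$ by the set that a successful pass returned. If $s=\gamma+1$, the move is unavailable.

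\paragraph{Filling the slots.}
Whenever the algorithm \emph{guesses}, it explores every option in a separate branch. A branch ends when it has no available option.

Slot $j$ has a flat $F_j$, initially $\hU$. A set $R$ \emph{splits} $F_j$ if $R$ is independent, $|R|\le K$, and $F_j\not\subseteq\spn(R)$. To \emph{refine} $F_j$ by such a set is to replace $F_j$ by $F_j\cap\spn(R)$ and to restart the search, keeping only $h$ and the flats. Procedure \textsc{Select} (Algorithm~\ref{alg:select}) either picks an element from a set $C\subseteq F_j$ of candidates or refines $F_j$. The sequence it builds may contain repetitions.

\begin{algorithm}[ht]
\caption{\textsc{Select}$(j,C)$}\label{alg:select}
\begin{algorithmic}[1]
\For{$t=1,\dots,2^LK+1$}
 \State call $x\in C$ \emph{eligible} if $x\notin\spn(R)$ for every $R\subseteq\{x_1,\dots,x_{t-1}\}$ that splits $F_j$
 \State let $x_t$ be a cheapest eligible element; if there is none, leave the loop
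\EndFor
\State guess one of the following:
\State\quad refine $F_j$ by a guessed subset of $\{x_1,x_2,\dots\}$ that splits $F_j$
\State\quad return a guessed entry $x_t$
\end{algorithmic}
\end{algorithm}

A \emph{slot move} for slot $j$ works as follows. Order $X-y_j$ arbitrarily, and let $\sigma(u)$ be the marginal value under $g$ of $u$ with respect to its predecessors. Put
\begin{align*}
H_j&=(Y-y_j)\cup\{u\in Z:\ \sigma(u)>\eta\},\\
C_j&=\{x\in F_j\setminus\spn(H_j):\ g(X-y_j+x)\ge g(X)+2\eta\}.
\end{align*}
Call \textsc{Select}$(j,C_j)$, and suppose that it returns $x$. If $X-y_j+x$ is dependent, delete from $Z$ an element of its circuit that lies outside $H_j+x$. Then set $y_j=x$.

Algorithm~\ref{alg:main} gives the whole search for one value of $V$. We use the name \textsc{SlotSearch} also for the complete algorithm, including the normalization.

\begin{algorithm}[ht]
\caption{\textsc{SlotSearch}$(U,B,\cM)$}\label{alg:main}
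\begin{algorithmic}[1]
\State guess $h\in\{0,\dots,L\}$, and set $F_1=\dots=F_h=\hU$
\State empty all slots, and set $Z=\emptyset$ and $b=0$ \Comment{every refinement restarts here}\label{ln:start}
\For{$j=1,\dots,h$}
 \State $y_j=$ \textsc{Select}$(j,F_j)$
\EndFor
\Loop
 \State record $X_{[m]}$ if its cost is at most $B$\label{ln:record}
 \State guess one of the following:
 \State\quad refine $F_j$ by $H_j$, for a guessed $j\in[h]$
 \State\quad make a slot move, for a guessed $j\in[h]$
 \State\quad make a bulk move
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Our main result is the following guarantee.

\begin{theorem}\label{thm:ratio}
\textsc{SlotSearch} is a deterministic $(1-1/e-\eps)$-approximation algorithm for Problem~\eqref{eq:one}.
\end{theorem}

The proof uses six lemmas. The first shows that the search is well defined and that its depth does not depend on $n$.

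\begin{lemma}\label{lem:depth}
On every branch, whenever Line~\ref{ln:record} of Algorithm~\ref{alg:main} is reached, $(Y,Z,b)$ is a state and $H_j$ splits $F_j$ for all $j$. A branch contains at most $L(K+1)$ refinements, and at most $m/\eta$ consecutive moves without a refinement.
\end{lemma}

\begin{proof}[Proof, together with a convention]
We adopt the convention that a branch ends if the list $Y$ is dependent after the slots are first filled. On every other branch the loop is entered in a state, because $Z=\emptyset$ and $g\ge0$.

In a state, (F1) gives $\sigma(Z)\le g(X-y_j)\le m$. Hence $|H_j|\le L+m/\eta\le K$. The set $H_j+y_j$ is independent, and $y_j\in F_j$ because the slots are emptied whenever a flat changes. So $H_j$ splits $F_j$.

A bulk move leads to a state and raises $\Phi$ by at least $\eta$, by its definition. Consider a slot move that inserts $x\in C_j$. Then $x\notin X$, since $g(X-y_j+x)>g(X)$. If $X-y_j+x$ has a circuit, this circuit is not contained in $H_j+x$, because $x\notin\spn(H_j)$. So an element $u$ to delete exists, lies in $Z$, and has $\sigma(u)\le\eta$. Its deletion restores independence, lowers $g$ by at most $\sigma(u)$, and does not increase the penalty. This move, too, leads to a state and raises $\Phi$ by at least $\eta$. As $0\le\Phi\le m$ in every state, the bound on the number of moves follows.

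Finally, the first refinement of $F_j$ leaves it with rank at most $K$, and each later one lowers its rank.
\end{proof}

Order $S^*$ arbitrarily, and let $\pi(u)$ be the marginal value under $f$ of $u\in S^*$ with respect to its predecessors. Until the end of this subsection we assume that $V$ is correct. By (F1), $\pi(S^*)=1$ and $f(T)\ge\pi(T)$ for all $T\subseteq S^*$. A standard grouping argument separates the expensive elements of $S^*$ from the cheap ones.

\begin{lemma}\label{lem:structure}
There are disjoint subsets $\{o_1,\dots,o_h\}$ and $O$ of $S^*$, with $h\le L$, and a budget $b^*\in\Gamma$, such that
\begin{itemize}
\item[(a)] $\sum_jc_{o_j}+b^*\le B$;
\item[(b)] all elements of $O$ are $b^*$-small, and $c(O)\le(1-\delta/2)\,b^*$;
\item[(c)] $\pi(\{o_1,\dots,o_h\}\cup O)\ge1-\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Sort $S^*$ by non-increasing cost and cut it into consecutive groups $G_1,G_2,\dots$ of $q$ elements. The last non-empty group may be smaller, and all later groups are empty. For some $\rho\in[m]$, the set $D=G_\rho\cup G_{\rho+m}\cup G_{\rho+2m}\cup\cdots$ has $\pi(D)\le\delta$. Let $o_1,\dots,o_h$ be the elements of $G_1\cup\dots\cup G_{\rho-1}$, and let $O$ consist of the other elements of $S^*\setminus D$. Then $h\le mq=L$, and (c) holds. If $c(O)=0$, take $b^*=0$.

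Otherwise, let $u$ be a most expensive element of $O$, and let $\beta=c(D\cup O)$. The group $G_\rho$ precedes $u$ and is therefore full, so $qc_u\le\beta$. Each group of $D$ costs at least as much as each of the $m-1$ groups after it. Thus $c(D)\ge\delta\beta$ and $c(O)\le(1-\delta)\beta$. The number $\beta'=\max\{qc_u,\,c(O)/(1-\delta)\}$ therefore satisfies $qc_u\le\beta'\le\min\{\beta,\,nqc_u\}$.

Let $b^*$ be the largest number of the form $qc_u(1+\delta/2)^t$, with $t\in\mathbb Z_{\ge0}$, that is at most $\beta'$. Then $b^*\in\Gamma$, and $b^*\le\beta$ gives (a). For (b), note that $b^*\ge qc_u$ and $c(O)\le(1-\delta)(1+\delta/2)b^*\le(1-\delta/2)b^*$.
\end{proof}

The next two lemmas are known, and we include their short proofs. The first is the inequality behind the analysis of Buchbinder and Feldman~\cite{BF24}.

\begin{lemma}\label{lem:potential}
For all $X\subseteq\hU$ and $T\subseteq U$,
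\[
f(X_{[m]})\ \ge\ \alpha f(T)+\sum_{i=1}^mg(X^i\mid X\setminus X^i)-\frac1m\sum_{a=1}^mg(T\times\{a\}\mid X).
\]
\end{lemma}

\begin{proof}
Let $\bar f_s$ be the average of $f(X_J)$ over all $J$ with $|J|=s$. Using $s\binom ms=m\binom{m-1}{s-1}$ and $f(T\mid X_J)\ge f(T)-f(X_J)$, we get
\[
\sum_ig(X^i\mid X\setminus X^i)=m\sum_s\mu_s(\bar f_s-\bar f_{s-1}),\qquad
\frac1m\sum_ag(T\times\{a\}\mid X)\ge\sum_s\mu_s\big(f(T)-\bar f_s\big).
\]
So the right-hand side in the lemma is at most $\sum_s\big((m+1)\mu_s\bar f_s-m\mu_s\bar f_{s-1}\big)$. Since $m\mu_{s+1}=(m+1)\mu_s$ and $\bar f_0=0$, this sum telescopes to $(m+1)\mu_m\bar f_m=f(X_{[m]})$.
\end{proof}

The second is a form of the exchange theorem of Greene and Magnanti~\cite{GM75}.

\begin{lemma}\label{lem:partition}
Let $Z$ and $T$ be independent sets of a matroid, and let $Z^1,\dots,Z^m$ partition $Z$. Then $T$ has a partition $T_1,\dots,T_m$ such that, for each $i$, the list formed by $Z\setminus Z^i$ and $T_i$ is independent. Parts may be empty.
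\end{lemma}

\begin{proof}
Let $\operatorname{rk}$ be the rank function. For each $i$, the function $r_i(R)=\operatorname{rk}(R\cup(Z\setminus Z^i))-|Z\setminus Z^i|$ is the rank function of a matroid on $T$. By the matroid partition theorem~\cite{EF65}, $T$ can be partitioned into sets $T_i$ with $r_i(T_i)=|T_i|$ if $\sum_ir_i(R)\ge|R|$ for all $R\subseteq T$. Applying (F2) to $D\mapsto\operatorname{rk}(R\cup D)$ gives
\[
\sum_i\operatorname{rk}(R\cup(Z\setminus Z^i))\ge(m-1)\operatorname{rk}(R\cup Z)+\operatorname{rk}(R)\ge(m-1)|Z|+|R| .
\]
Since $\sum_i|Z\setminus Z^i|=(m-1)|Z|$, the condition holds.
\end{proof}

We now show that a failed pass certifies an approximate local optimality condition.

\begin{lemma}\label{lem:pass}
Let $(Y,Z,b)$ be a state in which \textsc{Pass}$(Y,Z,b,i)$ fails, and let $\lambda=p'(\bc(Z))$. Let $T\subseteq\hU$ be a set of $b$-small elements such that the list formed by $N=X\setminus Z^i$ and $T$ is independent. Then
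\[
(1-\delta)\,g(T\mid X)\ \le\ g(Z^i\mid N)+(\lambda+2\delta)\,\bc(T)-(\lambda-2\delta)\,\bc(Z^i)+3\eta/\delta .
\]
\end{lemma}

\begin{proof}
At any time during the pass, put
\[
\Delta=w(W)-w(Z^i),\qquad s^+=\bc(W\setminus Z^i),\qquad s^-=\bc(Z^i\setminus W),
\]
and let $\nu$ be the sum of $|w(u)|$ over the elements removed so far in Line~\ref{ln:neg}. A step in Line~\ref{ln:swap} raises $\Delta$ by more than $\delta v(x)$. Hence $\Delta\ge\nu+\delta\,v(A)\ge0$.

We claim that at all times
\begin{equation}\label{eq:small}
\Delta+\delta(s^++s^-)<\eta .
\end{equation}
This is true initially. Suppose that it holds before some step. The step increases $s^++s^-$ by at most $2/q$. Since $m\ge12$, after the step we have
\begin{equation}\label{eq:drift}
s^++s^-\le\eta/\delta+2/q\le3m^{-5}\le\delta/P .
\end{equation}
The derivative $p'$ is $2P$-Lipschitz. So, since the start of the pass, the penalty has grown by at most
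\[
\lambda(s^+-s^-)+P(s^+-s^-)^2\le\lambda(s^+-s^-)+\delta(s^++s^-).
\]
Apply (F1) to $g(\cdot\mid N)$, with $Z^i$ first and then $A$ in order of insertion. This gives $g(W\mid N)\ge v(W)$ and $g(Z^i\mid N)=v(Z^i)$. Therefore
\[
g(N\cup W)-g(X)\ge v(W)-v(Z^i)=\Delta+\lambda(s^+-s^-)+2\delta(s^++s^-).
\]
Thus $\Phi$ has grown by at least $\Delta+\delta(s^++s^-)$. The pass did not succeed after this step, which proves~\eqref{eq:small}.

From now on, $A$ and $\nu$ denote their final values. By~\eqref{eq:small}, $\nu\le\eta$ and $v(A)\le\eta/\delta$. Let $Q=\{u\in Z^i:w(u)\ge0\}\cup A$. Throughout the scan $W\subseteq Q$, and induction on the steps shows that $w$ is non-negative on $Q$. Since $\lambda\ge0$, we have $w\le v$ on $A$. Hence
\begin{equation}\label{eq:Q}
w(Q)=w(Z^i)+\nu+w(A)\le g(Z^i\mid N)-(\lambda-2\delta)\bc(Z^i)+2\eta/\delta .
\end{equation}

Let $T'=T\setminus(X\cup A)$. No element of $T'$ is spanned by $N$, so each $x\in T'$ was scanned and rejected. This means that
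\begin{equation}\label{eq:reject}
(1-\delta)\,v(x)\le(\lambda+2\delta)\bc(x)+\tau(x).
\end{equation}
For $\theta>0$, let $Q_\theta=\{u\in Q:w(u)\ge\theta\}$. If $x\in T'$ has $\tau(x)\ge\theta$, then the circuit found for $x$ lies in $(N\cup Q_\theta)+x$, so $x\in\spn(N\cup Q_\theta)$. As $N$ and $T'$ form an independent list, there are at most $|Q_\theta|$ such elements $x$. Integrating over $\theta$ gives
\begin{equation}\label{eq:tau}
\tau(T')\le w(Q).
\end{equation}
Finally, monotonicity and submodularity give
\begin{equation}\label{eq:TX}
g(T\mid X)\le g(A\mid X)+\sum_{x\in T'}g(x\mid X\cup A)\le v(A)+v(T')\le\eta/\delta+v(T').
\end{equation}
Multiply~\eqref{eq:TX} by $1-\delta$, and apply~\eqref{eq:reject}, \eqref{eq:tau} and~\eqref{eq:Q} in this order.
\end{proof}

It remains to identify the right guesses. Fix $o_1,\dots,o_h$, $O$ and $b^*$ as in Lemma~\ref{lem:structure}, and consider only branches that guess this $h$. Let $O^+=\{u\in O:\pi(u)>\eta\}$, so that $|O^+|\le1/\eta$. We follow branches that maintain four invariants.
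\begin{itemize}
\item[(I1)] $o_j\in F_j$ for every $j\in[h]$.
\item[(I2)] $c_{y_j}\le c_{o_j}$ for every filled slot $j$.
\item[(I3)] For every set $J$ of filled slots, the list formed by $O^+$, $(y_j)_{j\in J}$ and $(o_j)_{j\in[h]\setminus J}$ is independent.
\item[(I4)] $b\le b^*$.
\end{itemize}

\begin{lemma}\label{lem:select}
Suppose that the invariants hold when \textsc{Select}$(j,C)$ is called, and that $C$ contains a copy of $o_j$. Then one of its guesses either refines $F_j$ and preserves (I1), or returns an element $x$ such that (I2) and (I3) hold after setting $y_j=x$.
\end{lemma}

\begin{proof}
Suppose that some subset of the computed sequence splits $F_j$ and spans $o_j$. Then refining by this subset preserves (I1). Otherwise, the copy of $o_j$ in $C$ is eligible in every round. In that case the sequence has $2^LK+1$ entries, each of cost at most $c_{o_j}$.

Let $J$ be a set of filled slots with $j\notin J$, and let $E_J$ be the list in (I3) for $J$, with $o_j$ removed. Then $|E_J|\le1/\eta+L\le K$ and $o_j\notin\spn(E_J)$. We claim that $x_t\in\spn(E_J)$ for at most $K$ indices $t$. Consider such an index $t$, and let $R$ be a maximal independent set among the earlier entries that lie in $\spn(E_J)$. Then $|R|\le K$, and $R$ does not span $o_j\in F_j$. So $R$ splits $F_j$, and the eligibility of $x_t$ gives $x_t\notin\spn(R)$. Thus each such index increases the rank of the set of entries lying in $\spn(E_J)$. This rank is at most $K$, which proves the claim.

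There are at most $2^L$ sets $J$, so some entry $x$ lies in none of the flats $\spn(E_J)$. After we set $y_j=x$, the lists in (I3) that use slot $j$ are the lists $E_J$ extended by $x$, and these are independent. The other lists are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Call a visit to Line~\ref{ln:record} of Algorithm~\ref{alg:main} \emph{good} if the four invariants hold.

Suppose that Line~\ref{ln:start} has just been executed and (I1) holds, as it does at the beginning. Then (I2) and (I4) are trivial, and (I3) holds because $S^*$ is independent. Apply Lemma~\ref{lem:select} to the calls that fill the slots. Suitable guesses lead either to another restart at which (I1) holds, or to a list $Y$ that satisfies the invariants. In the second case $Y$ is independent by (I3), so the branch continues to a good visit. The number of restarts is bounded by Lemma~\ref{lem:depth}. Hence every start or restart at which (I1) holds is followed, on some branch, by a good visit.

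The search tree is finite, so there is a good visit that is followed by no other good visit on any branch. Let $(Y,Z,b)$ be the state at this visit. By (I2), (I4), \eqref{eq:load} and Lemma~\ref{lem:structure}(a),
\[
c(X)=c(Y)+c(Z)\le\sum_jc_{o_j}+b^*\le B .
\]
So $X_{[m]}$ is feasible and is recorded. We bound its value by treating the expensive and the cheap elements separately.

\medskip\noindent\textbf{The expensive elements.}
Fix $j\in[h]$. We have $o_j\notin\spn(H_j)$, since otherwise refining $F_j$ by $H_j$ would preserve (I1) and lead to a later good visit. Also, $C_j$ contains no copy of $o_j$, since otherwise Lemma~\ref{lem:select} would give a later good visit. All copies of $o_j$ lie in $F_j\setminus\spn(H_j)$, so they must violate the inequality that defines $C_j$. For every color $a$, therefore,
\[
g((o_j,a)\mid X)\le g((o_j,a)\mid X-y_j)\le g(y_j\mid X-y_j)+2\eta .
\]
Summing over $j$ and using $h\eta\le L\eta=\delta$, we obtain
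\begin{equation}\label{eq:big}
\sum_jg((o_j,a)\mid X)\le\sum_jg(y_j\mid X-y_j)+2\delta .
\end{equation}

\medskip\noindent\textbf{The cheap elements.}
Let $s$ be the index found by the bulk move from this state. If $s\le\gamma$ and $b_s\le b^*$, the move would lead to a good visit. So $s=\gamma+1$ or $b_s>b^*$. By (I4), $b^*$ is one of $b_1,\dots,b_\gamma$. It follows that $s\ge2$ and $b_{s-1}\ge b^*$. The index $s-1$ is unsuccessful, so all $m$ passes fail in the state $(Y,Z,b_{s-1})$. Below, $\bc$ and $\lambda$ refer to the budget $b_{s-1}$. By Lemma~\ref{lem:structure}(b), the elements of $O$ are $b_{s-1}$-small and $\bc(O)\le1-\delta/2$.

By (I3), $Y$ and $O^+$ form an independent list. Add elements of $O$ to this list as long as it stays independent. The result is formed by $Y$ and a set $O'$ with $O^+\subseteq O'\subseteq O$. It spans $O$, so $|O\setminus O'|\le h$, and hence $\pi(O\setminus O')\le h\eta\le\delta$. By Lemma~\ref{lem:structure}(c), the set $T=\{o_1,\dots,o_h\}\cup O'$ satisfies
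\begin{equation}\label{eq:T}
f(T)\ge\pi(T)\ge1-2\delta .
\end{equation}

Apply Lemma~\ref{lem:partition} to $Z$ and $O'$ in the matroid obtained by contracting $Y$. It gives a partition $O_1,\dots,O_m$ of $O'$ such that $X\setminus Z^i$ and $O_i$ form an independent list for each $i$. Fix a color $a$. Apply Lemma~\ref{lem:pass} to $O_i\times\{a\}$ for each $i$, and add the inequalities. By submodularity,
\[
(1-\delta)\,g(O'\times\{a\}\mid X)\le\sum_ig(Z^i\mid X\setminus Z^i)+\lambda\big(\bc(O')-\bc(Z)\big)+2\delta\big(\bc(O')+\bc(Z)\big)+\frac{3m\eta}\delta .
\]
The term with $\lambda$ is not positive, because $\lambda>0$ only if $\bc(Z)>1-\delta/2\ge\bc(O')$. The next term is at most $4\delta$ by~\eqref{eq:load}, and the last one equals $3m^{-5}\le\delta$. Moreover, $g(O'\times\{a\}\mid X)\le1$ by~\eqref{eq:gbound}. Hence
\begin{equation}\label{eq:cheap}
g(O'\times\{a\}\mid X)\le\sum_ig(Z^i\mid X\setminus Z^i)+6\delta .
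\end{equation}

\medskip\noindent\textbf{Combining the bounds.}
The set $X^i$ is the disjoint union of $Z^i$ and the slot elements of color $i$. Adding~\eqref{eq:big} and~\eqref{eq:cheap} and applying (F2) within each color, we get, for every $a$,
\[
g(T\times\{a\}\mid X)\le\sum_ig(X^i\mid X\setminus X^i)+8\delta .
\]
Lemma~\ref{lem:potential} and~\eqref{eq:T} now give
\[
f(X_{[m]})\ge\alpha(1-2\delta)-8\delta\ge1-1/e-11\delta .
\]
Undoing the normalization loses a factor of at most $1+\delta$. The ratio is therefore at least $1-1/e-12\delta\ge1-1/e-\eps$.
\end{proof}

\subsection{Running Time Analysis}

\begin{theorem}\label{thm:time}
\textsc{SlotSearch} runs in time $2^{\poly(1/\eps)}\,n\log^3n$.
\end{theorem}

\begin{proof}
The set $\Gamma$ has $O(mn\log n)$ members and is sorted once. There are $O(m\log n)$ values of $V$. It suffices to show that each of them takes time $2^{\poly(m)}n\log^2n$.

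By Lemma~\ref{lem:depth}, a branch makes $\poly(m)$ guesses. The sequence in \textsc{Select} has at most $(2^LK+2)^K=2^{\poly(m)}$ subsets of size at most $K$, so every guess has $2^{\poly(m)}$ options. The search tree thus has $2^{\poly(m)}$ nodes. We bound the work between two guesses, noting that one evaluation of $g$ takes at most $2^m$ value queries.

The flats are stored explicitly. The span of an independent set is found with at most $|\hU|=mn$ independence queries. Hence a refinement, a call to \textsc{Select} and a slot move each take time $2^{\poly(m)}n$.

A pass evaluates $g$ a total of $O(mn)$ times. It keeps $W$ in a balanced search tree, sorted by non-increasing $w$. If $(N\cup W)+x$ is dependent, we may take $y$ to be the last element of the shortest prefix $W'$ of $W$ for which $(N\cup W')+x$ is dependent. This prefix is non-empty because $x\notin\spn(N)$, and one descent of the tree finds it with $O(\log n)$ queries. A pass therefore takes time $2^{O(m)}n\log n$. A bulk move makes $O(m\log|\Gamma|)$ passes, and so takes time $2^{O(m)}n\log^2n$.
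\end{proof}

\section{$k$ Matroid Constraints}

We turn to Problem~\eqref{eq:many}. Unless a matroid is named, ``independent'' now means independent in all of $\cM_1,\dots,\cM_k$. We write $\spn_d$ for the span in $\cM_d$.

\subsection{Algorithm}

Let $m=\max\{\lceil6/\eps\rceil,\,4(k+2)\}$, and define the other parameters from $m$ by~\eqref{eq:par}. Algorithm $k$-\textsc{SlotSearch} uses no colors: it works on $U$ with $g=f$, and records $X$ itself. The normalization, the set $\Gamma$, the penalty and the states are defined as before. Since $f\le1\le m$, inequality~\eqref{eq:load} still holds. The procedures change in four ways.

\begin{enumerate}
\item \emph{Flats.} Slot $j$ has a flat $F_j^d$ of $\cM_d$ for each $d\in[k]$, initially $U$, and $F_j$ denotes $\bigcap_dF_j^d$. Splitting and refining $F_j^d$ are defined in $\cM_d$. Whenever the algorithm guesses a refinement, it also guesses $d$.

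\item \emph{Selection.} \textsc{Select} runs for $k2^LK+1$ rounds. A candidate $x$ is eligible if $x\notin\spn_d(R)$ for every $d$ and every set $R$ of earlier entries that splits $F_j^d$.

\item \emph{Slot moves.} The set $H_j$ is unchanged, and
\[
C_j=\Big\{x\in F_j\setminus\bigcup_d\spn_d(H_j):\ f(X-y_j+x)\ge f(X)+(k+1)\eta\Big\}.
\]
For each matroid in which $X-y_j+x$ is dependent, we delete from $Z$ an element of the corresponding circuit that lies outside $H_j+x$.

\item \emph{Passes.} There is one pass for each budget, with $Z$ in the role of $Z^i$, so that $N=Y$. It scans the $b$-small elements $x\notin X$ that lie outside $\bigcup_d\spn_d(Y)$. For each $d$ it computes a set $D_d$ in $\cM_d$, as Algorithm~\ref{alg:pass} computes $D$. It puts $\tau_d(x)=w(D_d)$ and $\tau(x)=\sum_d\tau_d(x)$. If $w(x)-\tau(x)>\delta v(x)$, it inserts $x$ and removes $\bigcup_dD_d$, in a single step.
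\end{enumerate}

\subsection{Analysis}

\begin{theorem}\label{thm:kratio}
For every $k\ge1$, $k$-\textsc{SlotSearch} is a deterministic $\big(\frac1{k+1}-\eps\big)$-approximation algorithm for Problem~\eqref{eq:many}.
\end{theorem}

Lemma~\ref{lem:structure} does not involve the matroid, so it applies unchanged. We keep $O^+$ and the invariants (I1)--(I4). The next two lemmas adapt the remaining tools.

\begin{lemma}\label{lem:kdepth}
On every branch, $(Y,Z,b)$ is a state at each visit to Line~\ref{ln:record}, and $H_j$ splits $F_j^d$ for all $j$ and $d$. A branch contains at most $kL(K+1)$ refinements, and at most $m/\eta$ consecutive moves without a refinement. Lemma~\ref{lem:select} remains true, with one of the flats $F_j^d$ being refined.
\end{lemma}

\begin{proof}
The arguments of Lemma~\ref{lem:depth} apply in each matroid separately, except for the gain of a slot move. Such a move now deletes a set $D$ of at most $k$ elements, each with $\sigma(u)\le\eta$. By submodularity and (F1), the deletion loses at most $f(X-y_j)-f((X-y_j)\setminus D)\le\sigma(D)\le k\eta$. So $\Phi$ still grows by at least $\eta$.

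For Lemma~\ref{lem:select}, suppose that for some $d$ a subset of the sequence splits $F_j^d$ and spans $o_j$ in $\cM_d$. Then refining $F_j^d$ by it preserves (I1). Otherwise $o_j$ is always eligible, and there are $k2^LK+1$ entries of cost at most $c_{o_j}$. For each pair $(J,d)$, the rank argument in $\cM_d$ shows that at most $K$ entries lie in $\spn_d(E_J)$. There are at most $k2^L$ pairs, so some entry avoids all of these flats.
\end{proof}

\begin{lemma}\label{lem:kpass}
Suppose that the pass fails in a state $(Y,Z,b)$. Let $T$ be a set of $b$-small elements with $\bc(T)\le1-\delta/2$, such that $Y$ and $T$ form an independent list. Then
\[
f(T\mid X)\le k\,f(Z\mid Y)+(2k+4)\delta .
\]
\end{lemma}

\begin{proof}
We follow the proof of Lemma~\ref{lem:pass}. During the scan $w$ is non-negative on $W$, so $w(\bigcup_dD_d)\le\tau(x)$, and an insertion still raises $\Delta$ by more than $\delta v(x)$. A step increases $s^++s^-$ by at most $(k+1)/q$. Since $m\ge4(k+2)$, inequality~\eqref{eq:drift} is replaced by $s^++s^-\le(k+2)m^{-5}\le\delta/P$. Hence \eqref{eq:small}, \eqref{eq:Q}, \eqref{eq:reject} and~\eqref{eq:TX} hold as before.

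The argument for~\eqref{eq:tau}, carried out in $\cM_d$, gives $\tau_d(T')\le w(Q)$ for each $d$. So $\tau(T')\le k\,w(Q)$, and
\[
(1-\delta)f(T\mid X)\le kf(Z\mid Y)+\lambda\big(\bc(T)-k\,\bc(Z)\big)+2\delta\big(\bc(T)+k\,\bc(Z)\big)+(2k+1)\frac\eta\delta .
\]
The term with $\lambda$ is not positive, since $\lambda>0$ implies $\bc(Z)>\bc(T)$. The last two terms are at most $(2k+2)\delta$ and $\delta$, respectively. Finally, $\delta f(T\mid X)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kratio}]
Take the correct $V$. By Lemma~\ref{lem:kdepth} and the argument in the proof of Theorem~\ref{thm:ratio}, there is a good visit that is followed by no other good visit, and its set $X$ is feasible and recorded.

As in that proof, $o_j$ lies in no flat $\spn_d(H_j)$, and $o_j\notin C_j$. Hence $f(o_j\mid X)\le f(y_j\mid X-y_j)+(k+1)\eta$. Summing over $j$ and applying (F2) gives
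\[
\sum_jf(o_j\mid X)\le f(Y\mid Z)+(k+1)\delta\le f(Y)+(k+1)\delta .
\]

Again as in that proof, the bulk move provides a budget $b_{s-1}\ge b^*\ge b$ for which the pass fails. For each $d$, extend the list formed by $Y$ and $O^+$ by elements of $O$, as long as it stays independent in $\cM_d$. This leaves out at most $h$ elements of $O\setminus O^+$. Let $O'$ consist of the elements of $O$ that are left out for no $d$. Then $Y$ and $O'$ form an independent list, and $\pi(O\setminus O')\le kh\eta\le k\delta$.

Put $T=\{o_1,\dots,o_h\}\cup O'$. By Lemma~\ref{lem:structure}, and by Lemma~\ref{lem:kpass} applied to $O'$ with the budget $b_{s-1}$,
\begin{align*}
1-(k+1)\delta\le f(T)&\le f(X)+\sum_jf(o_j\mid X)+f(O'\mid X)\\
&\le f(X)+f(Y)+kf(Z\mid Y)+(3k+5)\delta\\
&\le(k+1)f(X)+(3k+5)\delta .
\end{align*}
Thus $f(X)\ge\frac1{k+1}-5\delta$. After undoing the normalization, the ratio is at least $\frac1{k+1}-6\delta\ge\frac1{k+1}-\eps$.
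\end{proof}

\begin{theorem}\label{thm:ktime}
$k$-\textsc{SlotSearch} runs in time $2^{\poly(k/\eps)}\,n\log^3n$.
\end{theorem}

\begin{proof}
We have $k\le m=O(k/\eps)$. By Lemma~\ref{lem:kdepth}, the search tree has depth $\poly(m)$, and each guess again has $2^{\poly(m)}$ options. Each span computation and each search for a circuit element is repeated once per matroid. The count in the proof of Theorem~\ref{thm:time} therefore gives the bound $2^{\poly(m)}n\log^3n$.
\end{proof}

\end{document}
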